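\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Procedure}{Procedure}

\newcommand{\AS}{\mathbf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\ES}{\mathcal{E}}
\newcommand{\CLASS}{\mathrm{SARX}(n_y,n_u,m,p,Q)}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{Identifiability of multivariable SARX systems\\ from a single noise-free experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
We consider noise-free switched ARX (SARX) systems which start at rest and whose
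switching signal is chosen by the experimenter. Petreczky, Bako, Lecoeuche and
Motchon proved that an injective, strongly minimal parametrization of
single-input single-output SARX systems is identifiable from the complete
input-output map. We allow any number of inputs and outputs, weaken strong
minimality to span-reachability, and replace the input-output map by the
response to one fixed experiment. For given orders, $D\ge2$ modes, $p$ outputs
and regressor dimension $n$, one experiment of length
$O(p^4\ln(p+1)\,D^{p+1}n)$ identifies every identifiable parametrization. No
experiment with this property is shorter than $D^{p+1}n/(2p+1)$. The optimal
length for fixed $p$ is therefore $\Theta(D^{p+1}n)$. We also characterize the
sets of switching signals which preserve identifiability for all orders. In
particular, signals with at most $p$ switches preserve it, and signals with at
most $p-1$ switches do not.
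\end{abstract}

\noindent\textbf{Keywords:} switched ARX systems, identifiability, minimality,
universal inputs, experiment design

\section{Introduction}

A parametrized model is identifiable when different parameter values give
different input-output maps. This guarantees that any two parameter values are
told apart by some experiment, but the experiment may depend on the two values.
Someone who has to identify a plant does not know these values, and often can
run the plant only once. The property needed in that situation is stronger: one
finite experiment, selected beforehand, should determine the parameter whatever
it is. For switched systems it is not obvious that identifiability implies this
property. Nor is it clear how long the experiment must be, since the number of
switching sequences grows exponentially with the memory of the system.

\paragraph{Contribution of the paper}
We answer both questions for switched ARX (SARX) systems in the setting of
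Petreczky, Bako, Lecoeuche and Motchon~\cite{PBLM}. In this setting there is no
noise, the system starts at rest, and the switching signal is an input. The main
identifiability theorem of that paper \cite[Theorem~2]{PBLM} states that an
injective and strongly minimal parametrization of single-input single-output
(SISO) systems is identifiable. We weaken its hypotheses and strengthen its
conclusion. Let $D\ge2$ be the number of modes, $p$ the number of outputs and
$n$ the dimension of the regressor.
\begin{enumerate}
\item The numbers of inputs and outputs can be arbitrary, and strong minimality
can be replaced by span-reachability. For $p=1$ ordinary minimality is enough,
provided that the input-output map is not zero (Theorem~\ref{th:ident}). This
step is elementary.
\item A set of switching signals preserves identifiability for all orders if and
only if it realizes, up to a time shift, every assignment of modes to $p+1$ time
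instants (Theorem~\ref{th:switch}).
\item For given orders and dimensions, a single experiment of length at most
\[
 78\,(p+1)^4\ln(p+1)\,D^{p+1}n
\]
identifies every identifiable parametrization (Theorem~\ref{th:main}). This is
our main result. It needs no assumption of stability or genericity on the
systems.
\item Every experiment with this property has length at least $D^{p+1}n/(2p+1)$.
For single-input systems, length $D^{p+1}n/(4(p+1))$ is necessary even if only
the injective, strongly minimal parametrizations have to be identified
(Theorem~\ref{th:lower}).
\end{enumerate}
The upper and lower bounds differ by a factor which depends only on $p$ and
grows polynomially with it. For the parametrizations covered by
\cite[Theorem~2]{PBLM}, the optimal length is $\Theta(D^2n)$.

The reason for the exponent $p+1$ is Lemma~\ref{lem:key}. The earliest nonzero
impulse response coefficient of a linear function of the regressor is a product
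involving up to $n-1$ mode matrices. It nevertheless depends on the modes at no
more than $p$ instants.

\paragraph{Motivation}
Correctness of an identification algorithm for SARX systems is usually proved
under a rank condition on the measured regressors. The regressors contain past
outputs, so the experimenter cannot assign them. Theorem~\ref{th:main} gives an
input under which the regressors of each mode span the largest subspace that the
unknown system allows. The model is then found by solving linear equations.

\paragraph{Related work}
The definitions of minimality and identifiability come from \cite{PBLM}. We also
use one fact from the realization theory of Petreczky, Bako and van
Schuppen~\cite{PBS}. Reachability and observability of the regressor realization
have been studied for parameter-varying models by Kon \textit{et al}~\cite{Kon}.

The closest result on single experiments is due to Petreczky and Bako~\cite{PB}
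and concerns linear switched state-space systems. Their finite experiments run
through all mode sequences up to about twice the state dimension, so the length
is exponential in that dimension. Between two tests the state is steered back to
zero, which requires either a model of the system or known inputs that undo one
another. For stable systems they also give infinite inputs which identify the
system asymptotically. Vidal~\cite{Vidal}, Bako~\cite{Bako} and Mu
\textit{et al}~\cite{Mu} give excitation conditions for unobserved switching, a
problem that we do not treat. Their sample counts are conditional on rank
properties of the data.

For linear time-invariant systems, inputs which work for all controllable
systems are provided by the lemma of Willems \textit{et al}~\cite{Willems}.
Shakouri, van Waarde and Camlibel~\cite{SWC1,SWC2} characterize such universal
inputs and extend them to other prior knowledge, including ARX models.
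Universal inputs for nonlinear systems are studied by Sontag~\cite{Sontag79},
and sufficient classes of inputs for bilinear systems by Sontag, Wang and
Megretski~\cite{SWM}. We know of no earlier form of
Theorems~\ref{th:switch}--\ref{th:lower}.

Several tools in the proofs are borrowed. The principle that a number of generic
tests proportional to the number of parameters is enough appears in
Sontag~\cite{Sontag02}. We implement it with the linear independence argument of
R\'onyai, Babai and Ganapathy~\cite{RBG}. Our switching sequences are a
sequential version of the independent families of Kleitman and
Spencer~\cite{KS}. We obtain them with the colouring method of
Janson~\cite{Janson} and the covering bound of Erd\H{o}s and Spencer~\cite{ES}.
The systems used for the lower bounds are linear analogues of Moore's
combination locks~\cite{Moore}.

\paragraph{Outline}
Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:ident} treats
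identifiability from the complete input-output map, and Section~\ref{sec:switch}
treats restricted switching. The single experiment is presented in
Section~\ref{sec:single} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\paragraph{Notations}
Time runs over $\mathbb N=\{0,1,\dots\}$. The $i$th standard unit vector is
$e_i$, its dimension being clear from the context. The $j$th component of a
signal $y_t$ is $y_t^j$. The bracket $[q=q']$ equals $1$ if $q=q'$ and $0$
otherwise. An empty product of matrices is the identity. For a matrix $v$ and a
subspace $X$ we write $vX=0$ if $vx=0$ for all $x\in X$.

\section{SARX systems and problem formulation}\label{sec:def}

Throughout the paper $Q=\{1,\dots,D\}$ with $D\ge2$ is the set of modes. There
are $m\ge1$ inputs and $p\ge1$ outputs, the orders satisfy $1\le n_u\le n_y$,
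and
\[
 n=pn_y+mn_u\ \ge\ p+1 .
\]

\begin{Definition}[SARX systems]
A SARX system of type $(n_y,n_u)$ is a family $\AS=\{h_q\}_{q\in Q}$ of real
$p\times n$ matrices. Its dimension is $n$. The set of these systems is denoted
by $\CLASS$. A \emph{hybrid input}, or \emph{experiment}, of length $L$ is a
sequence $w=(q_0,u_0)\cdots(q_{L-1},u_{L-1})$ with $q_t\in Q$ and $u_t\in\R^m$.
The \emph{response} of $\AS$ to $w$ is the sequence $y_0,\dots,y_{L-1}$ given by
\[
 y_t=h_{q_t}\phi_t,\qquad
 \phi_t=\begin{bmatrix}y_{t-1}^T&\cdots&y_{t-n_y}^T&u_{t-1}^T&\cdots&u_{t-n_u}^T\end{bmatrix}^T,
\]
where all signals vanish at negative times. The vector $\phi_t$ is the
\emph{regressor}. The \emph{input-output map} sends each hybrid input to its
response. Systems with the same input-output map are \emph{equivalent}, and a
system is \emph{minimal} if no equivalent SARX system has smaller dimension.
\end{Definition}

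Let $J,K,B$ be the zero-one matrices for which $\phi_{t+1}=J\phi_t+Ky_t+Bu_t$
holds identically. The matrix $J$ shifts the stored outputs and inputs by one
step. It is nilpotent, and its kernel consists of the vectors supported on the
oldest entries $y_{t-n_y}$ and $u_{t-n_u}$. The linear switched system (LSS)
associated with $\AS$ is
\begin{equation}\label{eq:lss}
 \phi_{t+1}=A_{q_t}\phi_t+Bu_t,\qquad y_t=h_{q_t}\phi_t,\qquad A_q=J+Kh_q,
\end{equation}
with $\phi_0=0$. Define
\[
 \RS_0=\{0\},\qquad \RS_{k+1}=\operatorname{Im}B+\sum_{q\in Q}A_q\RS_k .
\]
The space $\RS_k$ is spanned by the columns of the matrices
$A_{q_{j-1}}\cdots A_{q_1}B$ with $1\le j\le k$. These spaces increase, and they
are constant as soon as two consecutive ones agree. Hence
$\RS=\RS(\AS):=\RS_n$ is invariant under every $A_q$, and it is the span of all
regressors that $\AS$ can produce.

\begin{Definition}[Span-reachability, observability and strong minimality]
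The system $\AS$ is \emph{span-reachable} if $\RS=\R^n$. It is
\emph{observable} if no nonzero initial state of \eqref{eq:lss} produces zero
output under zero input for all mode sequences. It is \emph{strongly minimal} if
\eqref{eq:lss} has the least state dimension among all LSSs with the same
input-output map.
\end{Definition}

An LSS has least state dimension if and only if it is span-reachable and
observable~\cite{PBS}. So $\AS$ is strongly minimal if and only if it has these
two properties.

\begin{Definition}[Identifiability from a set of experiments]
A \emph{parametrization} is a map $\Pi$ from a parameter set $\Theta$ to
$\CLASS$. It is called span-reachable, minimal or strongly minimal if all its
values are. It is \emph{identifiable from} a set $W$ of hybrid inputs if, for
all $\theta\ne\theta'$ in $\Theta$, the systems $\Pi(\theta)$ and $\Pi(\theta')$
respond differently to some $w\in W$. It is \emph{identifiable} if it is
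identifiable from the set of all hybrid inputs.
\end{Definition}

The last notion is the one used in \cite{PBLM}. Our problem is to find how small
$W$ can be made, without knowledge of $\Pi$, so that every identifiable
parametrization is still identifiable from $W$.

\section{Main results}

We first identify the hypothesis on which identifiability depends. We then
reduce the set of experiments in two steps, and finally bound how far the
reduction can go.

\subsection{Identifiability conditions for multivariable SARX systems}\label{sec:ident}

The first lemma is the usual linear regression argument.

\begin{Lemma}\label{lem:equiv}
Let $\AS=\{h_q\}_{q\in Q}$ and $\hat\AS=\{g_q\}_{q\in Q}$ have the same type.
They have the same response to $w$ if and only if $(h_{q_t}-g_{q_t})\phi_t=0$
for all $t$, where $\phi_t$ are the regressors of $\AS$ under $w$. They are
equivalent if and only if $(h_q-g_q)\RS(\AS)=0$ for all $q\in Q$.
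\end{Lemma}
\begin{proof}
If the outputs agree before time $t$, then both systems have the regressor
$\phi_t$, and the outputs at time $t$ differ by $(h_{q_t}-g_{q_t})\phi_t$.
Induction on $t$ gives the first statement. The second follows because $\phi_t$
does not depend on $q_t$ and the regressors span $\RS(\AS)$.
\end{proof}

\begin{Lemma}\label{lem:obs}
The system $\AS$ is observable if and only if no nonzero $x\in\ker J$ satisfies
$h_qx=0$ for all $q\in Q$.
\end{Lemma}
\begin{proof}
Such a vector satisfies $A_qx=0$ for all $q$, so it is unobservable. Conversely,
the subspace of unobservable states is annihilated by every $h_q$ and invariant
under every $A_q$. It is therefore invariant under $J$. If it is nonzero, it
contains a nonzero vector of $\ker J$, since $J$ is nilpotent.
\end{proof}

\begin{Theorem}[Identifiability conditions]\label{th:ident}
Let $m$ and $p$ be arbitrary.
\begin{enumerate}
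\item[(a)] A SARX system is the only one of its type with its input-output map
if and only if it is span-reachable. In particular, every injective,
span-reachable parametrization is identifiable.
\item[(b)] Every strongly minimal system is span-reachable. If $p=1$, so is
every minimal system whose input-output map is not zero.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:equiv}, and the first statement of (b) was
recalled in Section~\ref{sec:def}. Let $p=1$ and suppose that $\AS$ is not
span-reachable. Then there are scalars $\alpha_j$ and rows $\beta_j$, not all
zero, such that
\[
 \sum_{j=1}^{n_y}\alpha_jy_{t-j}+\sum_{j=1}^{n_u}\beta_ju_{t-j}=0
\]
for all $t$ and all hybrid inputs. The inputs are arbitrary, so some $\alpha_j$
is nonzero. Let $i$ be the least index with $\alpha_i\neq0$. The first sum does
not depend on $u_{t-i},\dots,u_{t-1}$, hence $\beta_j=0$ for $j\le i$. Replacing
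$t$ by $t+i$ gives
\[
 y_t=-\alpha_i^{-1}\Big(\sum_{j=1}^{n_y-i}\alpha_{i+j}y_{t-j}
      +\sum_{j=1}^{n_u-i}\beta_{i+j}u_{t-j}\Big),\qquad t\ge0 .
\]
If $i\ge n_u$, the output is identically zero. If $i<n_u$, this equation, used
in every mode, is an equivalent system of type $(n_y-i,n_u-i)$, so $\AS$ is not
minimal.
\end{proof}

\begin{Remark}
Since $\dim\ker J=p+m$, Lemma~\ref{lem:obs} shows that no system is strongly
minimal when $m>(D-1)p$. A weaker hypothesis is thus indispensable for systems
with many inputs.

Both restrictions in the last statement of Theorem~\ref{th:ident} are needed.
Consider the parametrization $y_t=\theta y_{t-1}$, and the two-output
parametrization $y_t^1=u_{t-1}$, $y_t^2=\theta y_{t-1}^2$. Both are minimal,
because their type is $(1,1)$. In both, the response does not depend on
$\theta$.
\end{Remark}

\subsection{Identifiability under restricted switching}\label{sec:switch}

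\begin{Definition}[Patterns]
A \emph{pattern} is a map $P$ from a set of $p+1$ positive integers, called its
\emph{positions}, to $Q$. It \emph{occurs at offset} $t\ge0$ in a mode sequence
$q_0q_1\cdots$ if $q_{t+\tau}=P(\tau)$ for every position $\tau$.
\end{Definition}

The next lemma underlies all the positive results which follow. The modes
outside the pattern are arbitrary in its conclusion.

\begin{Lemma}[One pattern suffices]\label{lem:key}
Let $\AS$ be a SARX system, let $q\in Q$, and let $v\in\R^{1\times n}$ satisfy
$v\RS\ne0$. Let $k\in\{1,\dots,n\}$ be the least integer with $v\RS_k\ne0$. Then
there are an index $i\in\{1,\dots,m\}$ and a pattern $P$ with positions in
$\{1,\dots,n\}$ such that $k$ is a position, $P(k)=q$, and
\[
 vA_{q_{t+k-1}}\cdots A_{q_{t+1}}Be_i\ne0
\]
whenever $P$ occurs at offset $t$ in $q_0q_1\cdots$.
\end{Lemma}
\begin{proof}
Consider the increasing subspaces
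\[
 \ES_\tau=\sum_{q',q''\in Q}(h_{q'}-h_{q''})\RS_\tau\ \subseteq\ \R^p ,\qquad\tau\ge0,
\]
and let $\mathcal T=\{\tau\ge1\mid\ES_\tau\ne\ES_{\tau-1}\}$. The set
$\mathcal T$ has at most $p$ elements. If $\tau\ge1$ and $\tau\notin\mathcal T$,
then
\begin{equation}\label{eq:KE}
 K\ES_\tau=K\ES_{\tau-1}=\sum_{q',q''\in Q}(A_{q'}-A_{q''})\RS_{\tau-1}\subseteq\RS_\tau .
\end{equation}
Put $\gamma(q_1,\dots,q_{k-1})=vA_{q_{k-1}}\cdots A_{q_1}B$. Let
$\tau\in\{1,\dots,k-1\}\setminus\mathcal T$. Replacing $q_\tau$ by another mode
$q'$ changes $\gamma$ by
\[
 vA_{q_{k-1}}\cdots A_{q_{\tau+1}}\;K(h_{q'}-h_{q_\tau})\;A_{q_{\tau-1}}\cdots A_{q_1}B .
\]
The columns of $A_{q_{\tau-1}}\cdots A_{q_1}B$ lie in $\RS_\tau$. By
\eqref{eq:KE}, the factor $K(h_{q'}-h_{q_\tau})$ maps them into $\RS_\tau$. The
remaining $k-1-\tau$ matrices map them into $\RS_{k-1}$, which $v$ annihilates.
The change is therefore zero, and $\gamma$ depends only on the modes $q_\tau$
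with $\tau\in\mathcal T$.

By the choice of $k$, there are $\bar q_1,\dots,\bar q_{k-1}$ and $i$ with
$\gamma(\bar q_1,\dots,\bar q_{k-1})e_i\ne0$. Set $P(\tau)=\bar q_\tau$ for
$\tau\in\mathcal T$ with $\tau<k$, and set $P(k)=q$. If fewer than $p+1$
positions have been used, add further positions from $\{1,\dots,n\}$ with
arbitrary modes. This is possible because $n\ge p+1$.
\end{proof}

For a set $\Gamma\subseteq Q^{\mathbb N}$ of switching signals, let $W(\Gamma)$
be the set of hybrid inputs whose mode sequence is a prefix of an element of
$\Gamma$.

\begin{Theorem}[Switching signals which preserve identifiability]\label{th:switch}
Fix $m$, $p$, $Q$ and $\Gamma\subseteq Q^{\mathbb N}$. The following statements
are equivalent.
\begin{enumerate}
\item[(a)] For every type $(n_y,n_u)$, every identifiable parametrization with
values in $\CLASS$ is identifiable from $W(\Gamma)$.
\item[(b)] Every pattern occurs, at some offset, in some element of $\Gamma$.
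\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:switch}.
\end{proof}

\begin{Corollary}
The set of signals with at most $j$ switches has property (a) if and only if
$j\ge p$. The set of signals with a prescribed minimum dwell time of two or more
steps has property (a) if and only if $p=1$.
\end{Corollary}
\begin{proof}
Every pattern is matched by a piecewise constant signal with at most $p$
switches, and an alternating pattern needs $p$ switches. For $p=1$ the one
switch can be delayed at will by increasing the offset. For $p\ge2$, a pattern
with the modes $1,2,1$ at consecutive positions violates the dwell time.
\end{proof}

\begin{Example}
Let $p=2$, $m=1$ and
\[
 y_t^1=[q_t=1](u_{t-1}+\theta y_{t-1}^2),\qquad y_t^2=[q_t=2]\,y_{t-1}^1 .
\]
A unit impulse at time $0$ with $q_1q_2q_3=121$ gives $y_3^1=\theta$, so this
parametrization is identifiable. If the modes $1,2,1$ never follow one another,
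then $\theta$ has no effect on the response to any input.
\end{Example}

\subsection{Identifiability from a single experiment}\label{sec:single}

Theorem~\ref{th:switch} still allows many experiments, each started from rest.
Our main result needs only one.

\begin{Theorem}[A universal experiment]\label{th:main}
For all $n_y,n_u,m,p$ and $D\ge2$ there is a hybrid input $w^\star$ of length at
most
\begin{equation}\label{eq:upper}
 78\,(p+1)^4\ln(p+1)\,D^{p+1}n
\end{equation}
such that the regressors of every $\AS\in\CLASS$ under $w^\star$ satisfy
\begin{equation}\label{eq:span}
 \Span\{\phi_t\mid q_t=q\}=\RS(\AS)\qquad\text{for all }q\in Q .
\end{equation}
Consequently, two systems of this class are equivalent if and only if they have
the same response to $w^\star$, and every identifiable parametrization with
values in this class is identifiable from $\{w^\star\}$. Moreover:
\begin{enumerate}
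\item[(a)] if the mode sequence of $w^\star$ is kept, the same conclusions hold
for all continuous input sequences outside the zero set of a nonzero polynomial;
\item[(b)] the inputs can be taken in $\{-1,1\}^m$ if the bound \eqref{eq:upper}
is multiplied by $2\log_2n+(2p+9)\log_2(p+1)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorems~\ref{th:ident} and~\ref{th:main} give the following strengthening of
\cite[Theorem~2]{PBLM}.

\begin{Corollary}
Let $\Pi$ be an injective, span-reachable parametrization. For instance, $\Pi$
may be injective and strongly minimal with any $m$ and $p$, or injective and
minimal with $p=1$ and nonzero input-output maps. Then $\Pi$ is identifiable
from $\{w^\star\}$. More precisely, $\Pi(\theta)$ is the only solution
$\{g_q\}_{q\in Q}$ of the linear equations $y_t=g_{q_t}\phi_t$ formed from its
response to $w^\star$.
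\end{Corollary}
\begin{proof}
By \eqref{eq:span}, the regressors of each mode span $\R^n$.
\end{proof}

The proof of Theorem~\ref{th:main} shows that the following procedure returns a
suitable $w^\star$ with probability at least $0.98$. The probability refers to
success for all systems simultaneously.

\begin{Procedure}[Construction of $w^\star$]\label{proc}
Put $r=p+1$, $s=\min(D,r^2)$ and $N=12r^3ns^r$.
\begin{enumerate}
\item Draw a hybrid input of length $N+n$, called the \emph{block}. Its modes
are uniform in $\{1,\dots,s\}$ and its scalar inputs are uniform in
$\{1,\dots,N\}$, all independently.
\item Choose a family $\mathcal C$ of at most $6r(\ln r)(D/s)^r$ subsets of $Q$,
each of size $s$, such that every set of at most $r$ modes lies in one of them
(Lemma~\ref{lem:cover}).
\item For each $C\in\mathcal C$, take a copy of the block and rename its modes
by a bijection from $\{1,\dots,s\}$ to $C$. Concatenate the copies in any order.
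\end{enumerate}
\end{Procedure}

\begin{Remark}
A system of lower orders becomes a system of type $(n_y,n_u)$ when zero
coefficients are added. Upper bounds on the orders are therefore enough to
determine the input-output map from $w^\star$. By \eqref{eq:span}, the same data
also show whether the system is span-reachable.
\end{Remark}

\subsection{On the optimality of the length}\label{sec:lower}

A system has only $Dpn$ coefficients, so one might hope for an experiment whose
length is linear in $D$. The next theorem rules this out, already for the SISO
parametrizations of \cite[Theorem~2]{PBLM}.

\begin{Theorem}[Lower bounds]\label{th:lower}
Fix the class $\CLASS$, and let $w$ be a hybrid input of length $L$.
\begin{enumerate}
\item[(a)] If every injective, span-reachable parametrization is identifiable
from $\{w\}$, then
\[
 L\ \ge\ \max\big\{D^{p+1}mn_u,\ (D^{p+1}-D)\,n_y\big\}\ \ge\ \frac{D^{p+1}n}{2p+1}.
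\]
\item[(b)] If $m=1$ and every injective, strongly minimal parametrization is
identifiable from $\{w\}$, then
\[
 L\ \ge\ \frac{D^{p+1}n_y}{4}\ \ge\ \frac{D^{p+1}n}{4(p+1)}.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{Corollary}
For fixed $p$, the shortest experiment from which every identifiable
parametrization with values in $\CLASS$ is identifiable has length
$\Theta(D^{p+1}n)$. The implied constants do not depend on $D\ge2$, $m$, $n_y$
or $n_u$.
\end{Corollary}
\begin{proof}
Combine Theorem~\ref{th:main} with Theorems~\ref{th:ident}(a)
and~\ref{th:lower}(a).
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For noise-free SARX systems started at rest and with controlled switching,
identifiability is equivalent to identifiability from one fixed experiment. The
shortest experiment that serves all parametrizations of given orders has length
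$D^{p+1}n$ up to factors polynomial in $p$. The exact dependence of these
factors on $p$ remains open, and our construction is randomized. The lower
bounds are worst-case statements about experiments fixed in advance. They do not
exclude shorter experiments for a particular parametrization, or shorter
experiments which adapt to the measured outputs.

\appendix

\section{On a family of combination lock systems}\label{app:lock}

All the negative results use one family of systems. Its data are:
\begin{itemize}
\item a \emph{key} $\kappa=(\kappa_0,\dots,\kappa_p)\in Q^{p+1}$ and \emph{gaps}
$\ell_1,\dots,\ell_p\in\{1,\dots,n_y\}$;
\item rows $a,\delta\in\R^{1\times(n_y-1)}$, where $\ell_1=1$ is required if
$a\ne0$;
\item a nonzero row $b\in\R^{1\times mn_u}$.
\end{itemize}
Write
\[
 \eta_t=\begin{bmatrix}y_{t-1}^1&\cdots&y_{t-n_y+1}^1\end{bmatrix}^T,\qquad
 \psi_t=\begin{bmatrix}u_{t-1}^T&\cdots&u_{t-n_u}^T\end{bmatrix}^T,
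\]
where $\eta_t$ is empty if $n_y=1$. Put $\xi_t^1=y_t^1-a\eta_t$, and
$\xi_t^j=y_t^j$ for $j\ge2$. For $c\in\R$, let $\AS_c$ be the system
\begin{equation}\label{eq:lock}
\begin{aligned}
 y_t^1&=a\eta_t+[q_t=\kappa_0]\,(\delta\eta_t+b\psi_t)+c\,[q_t=\kappa_p]\,\xi_{t-\ell_p}^p,\\
 y_t^{j+1}&=[q_t=\kappa_j]\,\xi_{t-\ell_j}^j,\qquad j=1,\dots,p-1 .
\end{aligned}
\end{equation}
The condition on $\ell_1$ ensures that $\AS_c$ is of type $(n_y,n_u)$. The map
$c\mapsto\AS_c$ is injective. We say that the key \emph{starts at time} $t\ge0$
in a hybrid input of length $L$ if $t+\ell_1+\dots+\ell_p<L$ and
$q_{t+\ell_1+\dots+\ell_j}=\kappa_j$ for $j=0,\dots,p$.

\begin{Lemma}\label{lem:lock}
The systems \eqref{eq:lock} have the following properties.
\begin{enumerate}
\item[(a)] Every $\AS_c$ is span-reachable.
\item[(b)] Suppose that the response of $\AS_0$ to $w$ satisfies
\begin{equation}\label{eq:silent}
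 \delta\eta_t+b\psi_t=0\quad\text{at every time $t$ at which the key starts.}
\end{equation}
Then all the systems $\AS_c$ have the same response to $w$.
\item[(c)] Suppose that $m=1$, $b\psi_t=u_{t-n_u}$, $\kappa_0\ne\kappa_p$,
$\ell_1=1$ and $\ell_j=n_y$ for $j\ge2$. If $n_y\ge2$, suppose also that the
last entry of $a$ is nonzero. Then $\AS_c$ is strongly minimal for all $c\ne0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $\ES=\{z\in\R^p\mid Kz\in\RS\}$. Since $K(h_q-h_{q'})=A_q-A_{q'}$, the
subspace $\ES$ contains $(h_q-h_{q'})\RS$ for all $q,q'$. Let
$X_0\subseteq\R^n$ be the coordinate subspace of the past inputs, and let $X_j$
be that of the past values of $y^j$.

Under a constant mode $q\ne\kappa_0$ the output stays zero for every input, so
$X_0\subseteq\RS$. As $b\ne0$, we have $(h_{\kappa_0}-h_q)X_0=\R e_1$. Hence
$e_1\in\ES$.

Suppose that $e_j\in\ES$, and choose $q\ne\kappa_j$. In mode $q$ the past values
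of $y^j$ enter at most the equation of $y^1$. Thus
$h_qX_j\subseteq\R e_1\subseteq\ES$, and $Jx=A_qx-Kh_qx$ lies in $X_j\cap\RS$
for every $x\in X_j\cap\RS$. The vectors $J^iKe_j$, $i\ge0$, span $X_j$, so
$X_j\subseteq\RS$. If $j<p$, let $x\in X_j$ be the unit vector of the entry
$y_{t-\ell_j}^j$. Then $(h_{\kappa_j}-h_q)x\in e_{j+1}+\R e_1$, and so
$e_{j+1}\in\ES$. By induction $\RS$ contains $X_0,\dots,X_p$, whose sum is
$\R^n$.

(b) Along the response of $\AS_0$ we have
$\xi_t^1=[q_t=\kappa_0](\delta\eta_t+b\psi_t)$. Let $0\le t'<L$ and
$t=t'-\ell_1-\dots-\ell_p$. By the second line of \eqref{eq:lock}, the quantity
$[q_{t'}=\kappa_p]\xi_{t'-\ell_p}^p$ equals $\delta\eta_t+b\psi_t$ if the key
starts at $t$, and equals $0$ otherwise. By \eqref{eq:silent} it is always zero.
Lemma~\ref{lem:equiv} gives the claim.

(c) By (a) and Lemma~\ref{lem:obs}, it is enough to show that $x=0$ whenever
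$x\in\ker J$ and $h_qx=0$ for all $q$. The entries of $x$ that can be nonzero
are those of $y_{t-n_y}^1,\dots,y_{t-n_y}^p$ and $u_{t-n_u}$, and none of them
appears in $\eta_t$. The expression $\xi_{t-\ell_j}^j$ contains exactly one of
them, namely $y_{t-n_y}^j$, with a nonzero coefficient. Recall that
$\kappa_0\ne\kappa_p$. The equation of $y^1$ in mode $\kappa_0$ shows that the
input entry of $x$ is zero. For $j<p$, the equation of $y^{j+1}$ in mode
$\kappa_j$ shows that the entry of $y^j_{t-n_y}$ is zero. The equation of $y^1$
in mode $\kappa_p$ does the same for $j=p$, because $c\ne0$.
\end{proof}

\section{Proof of Theorem~\ref{th:switch}}\label{app:switch}

Assume (b), and let $\AS=\{h_q\}$ and $\hat\AS=\{g_q\}$ be non-equivalent
systems of the same type. By Lemma~\ref{lem:equiv}, for some $q$ there is a row
$v$ of $h_q-g_q$ with $v\RS(\AS)\ne0$. Take $k$, $i$ and $P$ from
Lemma~\ref{lem:key}. Choose a signal $q_0q_1\cdots$ in $\Gamma$ in which $P$
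occurs, say at offset $t$. Apply the input which equals $e_i$ at time $t$ and
zero at all other times. Then $q_{t+k}=q$, and the regressor of $\AS$ satisfies
\[
 v\phi_{t+k}=vA_{q_{t+k-1}}\cdots A_{q_{t+1}}Be_i\ne0 .
\]
By Lemma~\ref{lem:equiv} the two responses differ. This proves (a).

Conversely, suppose that a pattern $P$ with positions $\tau_0<\dots<\tau_p$
occurs in no element of $\Gamma$. Consider \eqref{eq:lock} with
\[
 n_y=n_u=\tau_p,\quad \kappa_j=P(\tau_j),\quad \ell_j=\tau_j-\tau_{j-1},\quad
 a=\delta=0,\quad b\psi_t=u_{t-\tau_0}^1 .
\]
The parametrization $c\mapsto\AS_c$ is identifiable by Lemma~\ref{lem:lock}(a)
and Theorem~\ref{th:ident}. Suppose that the key starts at time $t$ in some
$w\in W(\Gamma)$. Then $t<\tau_0$, since otherwise $P$ would occur at offset
$t-\tau_0$. Hence $b\psi_t=0$. By Lemma~\ref{lem:lock}(b), all the systems
$\AS_c$ have the same response to each $w\in W(\Gamma)$, so (a) fails. \qed

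\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first build a block for a small set of modes, which has to work from every
initial state. We then repeat it on enough subsets of $Q$. Restricting the
number of modes in a block bounds the number of unknown coefficients that act
during it, independently of $D$.

Let $\beta\ge4$ be an integer, to be chosen later, and put
\[
 r=p+1,\qquad s=\min(D,r^2),\qquad d=r^3n,\qquad \mu=\beta d,\qquad N=3\mu s^r .
\]
A \emph{block} is a hybrid input of length $N+n$ with mode sequence
$\sigma_0\cdots\sigma_{N+n-1}$ in $\{1,\dots,s\}$. We call it \emph{exciting} if
the following holds. For every SARX system $\AS'$ of the given type and
dimensions with mode set $\{1,\dots,s\}$, every initial state $\phi_0=x\in\R^n$
of \eqref{eq:lss}, every mode $q\in\{1,\dots,s\}$ and every row $v$ with
$v\RS(\AS')\ne0$, there is a time $t<N+n$ with $\sigma_t=q$ and $v\phi_t\ne0$.

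A \emph{short pattern} is a pattern with positions in $\{1,\dots,n\}$ and values
in $\{1,\dots,s\}$. Since $s\le r^2\le\ee^r$ and $r\le n$, the number of short
patterns is
\begin{equation}\label{eq:count}
 \binom nr s^r\le2^n\ee^{r^2}\le\ee^{2rn}.
\end{equation}
The mode sequence of a block is \emph{rich} if every short pattern occurs in it
at $\mu$ or more of the offsets $0,\dots,N-1$.

\begin{Lemma}\label{lem:rich}
A uniformly random sequence in $\{1,\dots,s\}^{N+n}$ is rich with probability at
least $1-\ee^{-rn}$.
\end{Lemma}
\begin{proof}
We use the colouring argument of \cite{Janson}. Fix a short pattern, and let $Y$
be the number of offsets in $\{0,\dots,N-1\}$ at which it occurs. It occurs at
each offset with probability $s^{-r}$. Two distinct offsets involve a common
time only if their difference is a difference of two positions. So each offset
overlaps with at most $r(r-1)$ others. Greedy colouring splits the offsets into
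$r^2$ classes, possibly empty, without overlaps inside a class. The occurrences
within a class are independent. Let $Y_j$ count those in class $j$. H\"older's
inequality gives
\[
 \mathbb E\,\ee^{-Y/r^2}\le\prod_{j=1}^{r^2}\big(\mathbb E\,\ee^{-Y_j}\big)^{1/r^2}
 =\big(1-(1-\ee^{-1})s^{-r}\big)^{N/r^2}\le\ee^{-7\mu/(4r^2)},
\]
because $3(1-\ee^{-1})>7/4$. By Markov's inequality and $\mu\ge4r^3n$,
\[
 \mathbb P(Y<\mu)\le\ee^{-3\mu/(4r^2)}\le\ee^{-3rn}.
\]
A union bound with \eqref{eq:count} finishes the proof.
\end{proof}

\begin{Lemma}\label{lem:input}
Fix a rich mode sequence. Draw the $m(N+n)$ scalar inputs independently, each
uniformly from a set of $M\ge2$ real numbers. The set may vary from one scalar
input to another. Then the block fails to be exciting with probability at most
\begin{equation}\label{eq:prob}
 \big(9\mu^2s^rM^{1-\beta}\big)^d .
\end{equation}
\end{Lemma}
\begin{proof}
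Collect the coefficients of $\AS'$, the initial state $x$ and the row $v$ in a
vector $\zeta$. It has $spn+2n\le(r^2(r-1)+2)n\le d$ entries.

Suppose that the block is not exciting for some input sequence. Apply
Lemma~\ref{lem:key} to a system, a mode and a row for which the definition
fails. We obtain a short pattern $P$, a position $k$ of $P$, an index $i\le m$
and a vector $\zeta$ such that $v\RS_{k-1}=0$ and
\begin{equation}\label{eq:witness}
 v\phi_{t+k}=0,\qquad vA_{\sigma_{t+k-1}}\cdots A_{\sigma_{t+1}}Be_i\ne0
\end{equation}
at every offset $t$ at which $P$ occurs. Whenever a vector $\zeta$ with these
properties exists, we say that the input sequence is \emph{bad for} $(P,k,i)$
and call $\zeta$ a \emph{witness}. By \eqref{eq:count}, the number of triples
$(P,k,i)$ is at most
\begin{equation}\label{eq:triples}
 nm\,\ee^{2rn}\le\ee^{3rn}\le\ee^{3d/4}\le(9/4)^d .
\end{equation}

Fix a triple, and fix offsets $t_1<\dots<t_\mu$ in $\{0,\dots,N-1\}$ at which
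$P$ occurs. Let $z_j=u_{t_j}^i$, and let $U_j$ be the set from which $z_j$ is
drawn. Condition on all the other scalar inputs. We bound the number of bad
vectors $z=(z_1,\dots,z_\mu)$ by the method of \cite{RBG}.

Let $Z_j(\zeta;z_1,\dots,z_j)$ be the value of $v\phi_{t_j+k}$ when
$z_{j+1},\dots,z_\mu$ are replaced by zero. By \eqref{eq:lss}, $Z_j$ is a
polynomial in $\zeta$ of degree at most $t_j+k+2\le N+n+1$. It is affine in
$z_j$, with slope $vA_{\sigma_{t_j+k-1}}\cdots A_{\sigma_{t_j+1}}Be_i$. The
inputs applied after time $t_j$ contribute to $\phi_{t_j+k}$ a vector of
$\RS_{k-1}$. For a witness they therefore have no effect on $v\phi_{t_j+k}$.
Hence, if $z$ is bad and $\zeta_z$ is a witness for it, \eqref{eq:witness} gives
\begin{equation}\label{eq:root}
 Z_j(\zeta_z;z_1,\dots,z_{j-1},\lambda)=0\quad\Longleftrightarrow\quad\lambda=z_j ,
 \qquad j=1,\dots,\mu .
\end{equation}
For each bad $z$, fix a witness $\zeta_z$ and define the polynomial
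\[
 f_z(\zeta)=\prod_{j=1}^{\mu}\ \prod_{\lambda\in U_j\setminus\{z_j\}}
 Z_j(\zeta;z_1,\dots,z_{j-1},\lambda).
\]
By \eqref{eq:root}, $f_z(\zeta_z)\ne0$. Let $z'\ne z$ be another bad vector, and
let $j$ be the first index with $z'_j\ne z_j$. Then $f_z$ contains the factor
$Z_j(\zeta;z'_1,\dots,z'_j)$, so $f_z(\zeta_{z'})=0$. It follows that the
polynomials $f_z$ are linearly independent.

They have at most $d$ variables and degree at most $\Delta=\mu(M-1)(N+n+1)$.
Since $N+n+1\le4\mu s^r$, their number is at most
$(\Delta+1)^d\le(4\mu^2s^rM)^d$. There are $M^\mu=M^{\beta d}$ equally likely
vectors $z$. So the input is bad for the fixed triple with probability at most
$(4\mu^2s^rM^{1-\beta})^d$. Multiplying by \eqref{eq:triples} gives
\eqref{eq:prob}.
\end{proof}

The last ingredient is a standard covering bound \cite{ES}. We include the proof
to fix the constant.

\begin{Lemma}\label{lem:cover}
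There is a family $\mathcal C$ of at most $6r(\ln r)(D/s)^r$ subsets of $Q$,
each of size $s$, such that every subset of $Q$ of size at most $r$ lies in a
member of $\mathcal C$.
\end{Lemma}
\begin{proof}
If $s=D$, take $\mathcal C=\{Q\}$. Otherwise $s=r^2<D$, and it is enough to
cover the sets of size $r$. A uniformly random set of size $s$ contains a given
set of size $r$ with probability
\[
 \alpha=\binom sr\Big/\binom Dr\ \ge\ \Big(\frac sD\Big)^r\Big(1-\frac{r(r-1)}{2s}\Big)
 \ \ge\ \frac12\Big(\frac sD\Big)^r .
\]
Draw $\lceil\alpha^{-1}\ln\binom sr\rceil$ such sets independently. The expected
number of uncovered sets of size $r$ is at most
$\binom Dr/\binom sr=\alpha^{-1}$. Take an outcome with at most this many, and
add one member for each uncovered set. The resulting family has at most
$\alpha^{-1}(2+\ln\binom sr)$ members. Finally, $\binom sr\le r^{2r}/2$ and
$2-\ln2\le r\ln r$ give $2+\ln\binom sr\le3r\ln r$.
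\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\beta=4$ and $M=N$, as in Procedure~\ref{proc}. Then
$9\mu^2s^rM^{-3}=1/(3\mu s^{2r})\le1/2$. By Lemmas~\ref{lem:rich}
and~\ref{lem:input}, the random block fails to be rich and exciting with
probability at most $\ee^{-rn}+2^{-d}\le\ee^{-4}+2^{-16}<0.02$. Fix a block
which is rich and exciting, and let $w^\star$ be the concatenation described in
Procedure~\ref{proc}. Since $N+n\le\frac{13}4\mu s^r$, its length is at most
\begin{equation}\label{eq:length}
 6r(\ln r)(D/s)^r\cdot\tfrac{13}{4}\,\beta r^3ns^r=\tfrac{\beta}{4}\cdot78\,r^4(\ln r)\,D^rn .
\end{equation}
For $\beta=4$ this is \eqref{eq:upper}.

Let $\AS\in\CLASS$, let $q\in Q$, and let $v$ be a row with $v\RS(\AS)\ne0$.
Take the pattern $P$ given by Lemma~\ref{lem:key}. It has at most $r$ distinct
values, one of which is $q$, and they all lie in some $C\in\mathcal C$. The
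pattern occurs in some sequence whose modes all belong to $C$. By
Lemma~\ref{lem:key}, the system $\AS'=\{h_{q'}\}_{q'\in C}$ therefore satisfies
$v\RS(\AS')\ne0$. During the copy of the block which belongs to $C$, the
regressor of $\AS$ evolves as that of $\AS'$ from some initial state. The block
is exciting, so there is a time $t$ with $q_t=q$ and $v\phi_t\ne0$.

Thus every row which annihilates $\{\phi_t\mid q_t=q\}$ annihilates $\RS(\AS)$.
All regressors lie in $\RS(\AS)$, so \eqref{eq:span} follows. The statements on
equivalence and identifiability now follow from Lemma~\ref{lem:equiv}.

(a) Keep the rich mode sequence. The input sequences for which the block is not
exciting form a semialgebraic set, by the Tarski--Seidenberg theorem~\cite{BCR}.
This set contains no open box. Otherwise we could choose the $N$-element sets of
Lemma~\ref{lem:input} inside the sides of the box, and the failure probability
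would be $1$ instead of at most $2^{-d}$. A semialgebraic set with empty
interior lies in the zero set of a nonzero polynomial~\cite{BCR}. The argument
above needs only that each copy of the block is exciting. So it suffices to
multiply these polynomials over the copies, each in the input variables of its
own copy.

(b) Take $M=2$, the input values $\pm1$, and $\beta=3\Lambda$ with
$\Lambda=\lceil\log_2(d^2s^r)\rceil$. Since $d\ge16$ and $s^r\ge4$, we have
$\Lambda\ge10$. Hence
\[
 9\mu^2s^r2^{1-\beta}\le162\,\Lambda^2\,2^{-2\Lambda}\le\tfrac12 ,
\]
and a rich, exciting block exists as before. By \eqref{eq:length}, the bound on
the length is multiplied by
\[
 \beta/4\le\Lambda\le1+2\log_2n+(2r+6)\log_2r\le2\log_2n+(2p+9)\log_2(p+1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We use the systems \eqref{eq:lock} with the gaps $\ell_1=1$ and $\ell_j=n_y$ for
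$j\ge2$. For a key $\kappa$, let $\nu(\kappa)$ be the number of times at which
it starts in $w$. At most one key starts at any time, so
\begin{equation}\label{eq:sum}
 L\ge\sum_{\kappa\in Q^{p+1}}\nu(\kappa).
\end{equation}
Put $\omega_t=u_{t-n_u}^1$. For a mode $q$, let $t(q)$ be the first time with
$q_t=q$ and $\omega_t\ne0$, if there is one. A key $\kappa$ is
\emph{exceptional} if $t(\kappa_0)$ exists and $\kappa$ starts at that time.
There are at most $D$ exceptional keys.

\begin{Lemma}\label{lem:hide}
Let $b\psi_t=\omega_t$. If $\kappa$ is not exceptional and $\nu(\kappa)<n_y$,
then there are $a$ and $\delta$ for which \eqref{eq:silent} holds. If $n_y\ge2$,
the last entry of $a$ can be taken nonzero.
\end{Lemma}
\begin{proof}
The first output of $\AS_0$ obeys
\[
 y_t^1=a\eta_t+[q_t=\kappa_0](\delta\eta_t+\omega_t).
\]
Let $t_0=t(\kappa_0)$, with $t_0=\infty$ if this time does not exist. Then
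$y_t^1=0$ for $t<t_0$. So \eqref{eq:silent} holds at the starting times before
$t_0$, for any $a$ and $\delta$. The key does not start at $t_0$. If it does not
start after $t_0$ either, we are done. Otherwise let $t_1<\dots<t_\nu$ be the
starting times after $t_0$. With $\rho=n_y-1$ we have $1\le\nu\le\rho$.

Define $\bar a\in\R^{1\times\rho}$ by
\[
 \chi(z)=z^\rho-\sum_{i=1}^{\rho}\bar a_iz^{\rho-i}=(z-1)(z-2)\cdots(z-\rho).
\]
For $\varepsilon\ne0$ and $\bar\delta\in\R^{1\times\rho}$, set
\[
 a_i=\varepsilon^{-i}\bar a_i,\qquad \delta_i=\varepsilon^{-i}\bar\delta_i,\qquad
 \bar y_t=\varepsilon^{t-t_0}y_t^1,\qquad
 \bar\eta_t=\begin{bmatrix}\bar y_{t-1}&\cdots&\bar y_{t-\rho}\end{bmatrix}^T .
\]
Then $a_\rho\ne0$, $\bar y_t=0$ for $t<t_0$, $\bar y_{t_0}=\omega_{t_0}$, and
\[
 \bar y_t=\bar a\bar\eta_t+[q_t=\kappa_0]\big(\bar\delta\bar\eta_t+\varepsilon^{t-t_0}\omega_t\big),
 \qquad t>t_0 .
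\]
This recursion defines $\bar y_t$ as a polynomial in $(\varepsilon,\bar\delta)$,
also at $\varepsilon=0$. For $\varepsilon\ne0$, condition \eqref{eq:silent} is
equivalent to
\begin{equation}\label{eq:F}
 F_j(\varepsilon,\bar\delta):=\bar\delta\bar\eta_{t_j}+\varepsilon^{t_j-t_0}\omega_{t_j}=0,
 \qquad j=1,\dots,\nu .
\end{equation}
We have $F_j(0,0)=0$. The gradient of $F_j$ with respect to $\bar\delta$ at
$(0,0)$ is
\[
 \bar\eta_{t_j}(0,0)=\omega_{t_0}G^{\,t_j-t_0-1}e_1,
\]
where $G$ is the companion matrix with first row $\bar a$ and ones on the
subdiagonal.

These $\nu$ vectors are linearly independent. Indeed, a linear dependence gives
a nonzero polynomial $\pi$ with at most $\nu$ terms and $\pi(G)e_1=0$. The
vector $e_1$ is cyclic for $G$, so $\chi$ divides $\pi$, and $\pi$ has at least
$\rho\ge\nu$ positive roots. Descartes' rule of signs allows at most $\nu-1$.

The implicit function theorem now shows that \eqref{eq:F} has a solution
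$\bar\delta$ for every sufficiently small $\varepsilon$. Any such solution with
$\varepsilon\ne0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) By Lemma~\ref{lem:lock}(a), the parametrization $c\mapsto\AS_c$ is always
injective and span-reachable. By Lemma~\ref{lem:lock}(b) and the hypothesis, no
admissible choice of $\kappa,a,\delta,b$ satisfies \eqref{eq:silent}.

Suppose that $\nu(\kappa)<mn_u$ for some key. Then some $b\ne0$ annihilates
$\psi_t$ at all its starting times, and \eqref{eq:silent} holds with
$a=\delta=0$. This is impossible, so \eqref{eq:sum} gives $L\ge D^{p+1}mn_u$. In
the same way, Lemma~\ref{lem:hide} gives $\nu(\kappa)\ge n_y$ for every key which
is not exceptional. Hence $L\ge(D^{p+1}-D)n_y\ge D^{p+1}n_y/2$. The two bounds
together yield
\[
 D^{p+1}n=pD^{p+1}n_y+D^{p+1}mn_u\le(2p+1)L .
\]

(b) Let $\kappa$ be a key which is not exceptional and has
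$\kappa_0\ne\kappa_p$. If $\nu(\kappa)<n_y$, then Lemmas~\ref{lem:hide}
and~\ref{lem:lock} produce an injective, strongly minimal parametrization
$c\mapsto\AS_c$, $c\ne0$, whose values all have the same response to $w$. This
contradicts the hypothesis. Hence \eqref{eq:sum} gives
\[
 L\ge(D^{p+1}-D^p-D)\,n_y .
\]
The right-hand side is at least $D^{p+1}n_y/4$ when $D^{p-1}(3D/4-1)\ge1$, that
is, unless $D=2$ and $p=1$.

In the remaining case we have to show $L\ge n_y$. Take a strongly minimal system
$\{h_q\}$, which exists by Lemma~\ref{lem:lock}(c). If $L<n$, some row $v\ne0$
annihilates its $L$ regressors under $w$. By Lemma~\ref{lem:equiv}, the systems
$\{h_q+\varepsilon v\}$ all have the same response to $w$. They are strongly
minimal for small $\varepsilon$, because span-reachability and observability are
full-rank conditions on matrices which depend polynomially on the coefficients.
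This contradicts the hypothesis, so $L\ge n>n_y$.

Finally, $m=1$ and $n_u\le n_y$ give $n\le(p+1)n_y$, which proves the second
inequality of (b).
\end{proof}

\end{document}
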